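# Time averages without model discovery: Ergodic optimization of hyperbolic flows from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the extremal time averages of a chaotic flow can be computed accurately from data that are too noisy to reveal its equations of motion to comparable accuracy. Consider a uniformly hyperbolic flow without equilibria, sampled at a fixed and sufficiently small timestep along one or more trajectories that equidistribute at a polynomial rate. Each of the $n$ samples carries independent measurement noise with a known light-tailed distribution, such as Gaussian noise of any variance. From these data we build a linear program for an auxiliary function. With high probability, its value is within $\exp(-c\log n/(\log\log n)^3)$ of the largest long-time average of a given analytic observable. The method fits no model and takes $n^{1+o(1)}$ operations. In contrast, under Gaussian noise, every estimator of the vector field has worst-case error at least a negative power of $\log n$ over a $C^s$-bounded class of such flows. The amount of data needed for a given accuracy is therefore quasi-polynomial for ergodic optimization and exponential for model discovery.

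## 1 Introduction

Lyapunov [17] showed that one can prove statements about all trajectories of a differential equation $\dot X=f(X)$ without computing any of them. It suffices to find an *auxiliary function* $V$ whose Lie derivative $\mathcal LV=f\cdot\nabla V$ satisfies a suitable inequality. The same idea applies to ergodic optimization [12], which asks for the largest long-time average of an observable $g$. If

$$U-g-\mathcal LV\ge 0 \tag{1.1}$$

on a compact invariant set, then no trajectory in that set has an average above the constant $U$, and the best such bound is sharp [27].

When $f$ is unknown, there are two ways to use this inequality. One is to discover a model from data, for example by sparse regression [5], and then analyze the model. The other, proposed by Bramburger and Fantuzzi [3, 4], is to approximate Lie derivatives by extended dynamic mode decomposition (EDMD) [29] and optimize $V$ directly. Their examples suggest that system-level information may be available even when model discovery is difficult. They leave open the size of the error in the resulting bounds, and they expect, but do not prove, that filtering can handle small measurement noise. Behind both issues lies a more basic question. Can bypassing the model give information that no estimate of the model's accuracy could justify?

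Existing theory does not answer this. Finite-data error bounds for Koopman approximations, such as [9, 13], assume that the sampled states are known. The least-squares bound of [25] for noisy trajectories contains a term proportional to the noise amplitude. Noise of fixed size can be averaged out if the timestep tends to zero [18]. At a fixed timestep, however, Gaussian noise cannot in general be removed from a hyperbolic trajectory [14, 15], and Lalley and Nobel [15] ask whether estimation remains possible when denoising is not. Consistency is known for forecasting [26] and for parametric likelihood methods [19]; see also the review [20]. Classical deconvolution theory suggests that nonparametric rates should be logarithmic [8]. Extremal averages look especially hard to estimate, since they are often attained on unstable periodic orbits that the data follow only briefly.

In this work we answer the question affirmatively for hyperbolic flows without equilibria. We assume that the timestep is fixed and small, that the noise distribution is known and has an exponential moment, and that the $n$ sampled states equidistribute at a polynomial rate. Our contributions are twofold.

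First, we construct a linear program, a discrete form of (1.1), whose value approximates the maximal time average of an analytic observable with error

$$\exp\left(-\frac{c\log n}{(\log\log n)^3}\right)$$

with high probability (Theorem 4.2). This holds at every noise level and for a single trajectory.

Second, we prove that under Gaussian noise no method estimates $f$ with worst-case error smaller than a negative power of $\log n$. For data made of independent records of polylogarithmic length, this is true near every analytic flow in our class (Theorem 5.1). For one long trajectory, it is true over a class of three-dimensional flows (Theorem 5.2). Accuracy $\epsilon$ thus requires at most $\epsilon^{-C(\log\log(1/\epsilon))^3}$ samples for ergodic optimization and at least $\exp(c\epsilon^{-c})$ samples for model discovery. The components of $f$ are the Lie derivatives of the coordinate functions, so the lower bound also applies to EDMD combined with any filter. In particular, our first result cannot be reached through uniform error bounds on Lie derivatives, which is the route considered in [3, Remark 5.1].

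The reason for the gap is that noise hides rapid variations of $f$ along trajectories, while time averages depend only on integrals along trajectories. We estimate these integrals up to boundary terms that we cannot identify. The boundary terms cancel along paths, so the auxiliary function absorbs them.

Several ingredients are borrowed. Matching long windows of data to exploit expansivity is due to Lalley and Nobel [14, 15]. Combining polynomial approximation with unbiased estimation of polynomials goes back to [16, 6]. Approximating averages by cycles in a graph is familiar for known systems [22]. The new step is a way to pool data with weights that are almost constant along the unknown flow, together with a calibration of time against the sampling clock.

Section 2 describes the systems and the data. Section 3 approximates integrals along trajectories, and Section 4 uses them to construct auxiliary functions. Section 5 gives the lower bounds for model discovery, and Section 6 discusses limitations and open problems.

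## 2 A class of dynamical systems

### 2.1 General framework

Fix integers $d,s\ge2$, constants $M,H\ge1$ and a timestep $\tau\in(0,1]$. Set $Q=[-1,1]^d$, and write $\varphi_u$ for the flow of $\dot X=f(X)$.

**Assumption 2.1.** The vector field $f\in C^s(\mathbb R^d,\mathbb R^d)$ and its derivatives up to order $s$ are bounded in norm by $M$. The set $\Lambda\subset Q$ is compact and invariant, and has the following properties.

a) *No equilibria.* $|f|\ge1/M$ on $\Lambda$.

b) *Expansivity.* If $x,x'\in\Lambda$ and $|\varphi_ux-\varphi_ux'|\le1/M$ for $|u|\le T$, then $|\varphi_\theta x-x'|\le Me^{-T/M}$ for some $|\theta|\le M|x-x'|$.

c) *Shadowing.* Suppose $y_j\in\Lambda$ and $u_j\in[\tau/2,2\tau]$ satisfy $|\varphi_{u_j}y_j-y_{j+1}|\le\rho\le1/H$ for all $j\in\mathbb Z$. Then there are $z_j\in\Lambda$ and $u_j'\in\mathbb R$ with $\varphi_{u_j'}z_j=z_{j+1}$ and $|z_j-y_j|+|u_j'-u_j|\le H\rho$.

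Given a function $g$ that is real analytic near $Q$, we seek

$$\overline g^*:=\sup_{x\in\Lambda}\,\limsup_{T\to\infty}\frac1T\int_0^Tg(\varphi_ux)\,du .$$

Minimal averages are obtained by replacing $g$ with $-g$.

### 2.2 Assumptions on the data

The hidden states $X_1,\dots,X_n\in Q$ are divided into one or more consecutive *records*, and $X_{i+1}=\varphi_\tau X_i$ within each record. We observe

$$Y_i=X_i+\xi_i .$$

The coordinates of all the $\xi_i$ are independent copies of a random variable $\xi$ whose law is known and satisfies $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$. The states are treated as deterministic. If they are random and independent of the noise, our results apply conditionally on them.

Call a sample *interior* if its record has at least $\log n$ samples on each side of it. Let $\mu_n$ be the empirical measure of the interior states, and let $W_1$ denote the Wasserstein distance.

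**Assumption 2.2.** At least half of the samples are interior, and there is a flow-invariant probability measure $\mu$ on $\Lambda$ such that

$$\mu(B(x,r))\ge r^H/H\qquad\text{for all }x\in\Lambda,\ 0<r\le1, \tag{2.1}$$

$$W_1(\mu_n,\mu)\le Hn^{-1/H}. \tag{2.2}$$

The objects $f$, $\Lambda$ and $\mu$ are unknown. In Sections 3 and 4, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $d,M,H,\tau,g$ and the noise law. The same is true of the threshold in the phrase "for large $n$".

### 2.3 Classical examples

**Example 2.1 (Hyperbolic flows).** Let $\Lambda\subset Q$ be a locally maximal hyperbolic set without equilibria, such as an Axiom A attractor that is not a point or a suspended horseshoe. Then Assumption 2.1 holds with $M$ independent of $\tau$. Property b) is Bowen's exponential form of expansivity [1], which remains true if one of the two trajectories is reparametrized. Property c) is the Lipschitz shadowing theorem [7, 23], which holds with $[\tau/2,2\tau]$ replaced by any compact subinterval of $(0,\infty)$. Local maximality puts the shadowing orbit in $\Lambda$. These more general forms show that $M$ and $H$ can be chosen to work for all time changes $\beta f$ with $\beta$ sufficiently $C^s$-close to $1$.

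**Example 2.2 (Sampling strategies).** Gibbs measures of Hölder potentials on a basic set, including the physical measure of an attractor, satisfy (2.1). Indeed, a ball of radius $r$ contains a Bowen ball of duration $O(\log(2/r))$, to which the Gibbs property applies [2].

To obtain (2.2), suppose that for some $k$ and $\gamma>0$ every smooth $F$ satisfies

$$\mathbb E\left|\int F\,d(\mu_n-\mu)\right|\le Cn^{-\gamma}\|F\|_{C^k}. \tag{2.3}$$

Applying this to a partition of unity at scale $r$ gives $\mathbb EW_1(\mu_n,\mu)\le C(r+r^{-d-k}n^{-\gamma})$. Hence (2.2) holds with probability $1-o(1)$ if $H$ is large.

A variance calculation gives (2.3) in two standard situations. The first is a single trajectory started from $\mu$, when correlations of smooth observables decay at some polynomial rate. This holds on nontrivial basic sets for an open and dense set of Axiom A flows [10]. The second is a collection of records of equal length $m\in[5\log n,\sqrt n]$ started independently from $\mu$, in which case no mixing is needed.

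## 3 Data-driven approximation of integrals along trajectories

In Section 3.1 we turn the data into a directed graph with two weights on each edge. In Section 3.2 we prove that these weights approximate the duration of a trajectory segment and the integral of $g$ over it, up to boundary terms. Assumptions 2.1 and 2.2 are in force throughout, and $\tau\le\tau_0$ for a small constant $\tau_0$ that depends only on $M$.

### 3.1 The method

**A partition of unity.** The function $\lambda(j)=j/\log^2(j+8)$ is increasing and subadditive on $[0,\infty)$. For a function on a cube $[-1,1]^D$ with tensor Chebyshev expansion $\sum_{\mathbf j}c_{\mathbf j}T_{\mathbf j}$, define

$$\Big\|\sum c_{\mathbf j}T_{\mathbf j}\Big\|_*:=\sum|c_{\mathbf j}|\,e^{\lambda(|\mathbf j|)},$$

where $|\mathbf j|$ is the total degree. The identity $2T_iT_j=T_{i+j}+T_{|i-j|}$ shows that this norm is submultiplicative. Since $g$ is analytic, $\|g\|_*<\infty$.

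Because $\sum\lambda(j)/j^2<\infty$, Ingham's construction [11] gives even probability densities $\kappa$ of arbitrarily small support with $|\hat\kappa(j)|\le Ce^{-2\lambda(|j|)}$. Divide $[-1,1]$ into short intervals, view their indicators as functions of $\theta$ through $x=\cos\theta$, and convolve them with $\kappa$. Taking tensor products gives a finite family of Lipschitz functions on $Q$ with

$$\chi_a\ge0,\qquad\sum_{a\in\mathcal A}\chi_a=1,\qquad\operatorname{supp}\chi_a\subset B(a,\tau^2),\qquad\|\chi_a\|_*<\infty .$$

The labels $a\in\mathcal A$ are points of $Q$, which we call *letters*. This family does not depend on $n$.

**Words.** Set

$$L=\left\lfloor\frac{c_0\log n}{(\log\log n)^3}\right\rfloor,\qquad\varepsilon=e^{-\tau^2L},$$

with $c_0$ chosen in Lemma 3.1. A *word* is a sequence $w=(w_{-L},\dots,w_{L+1})$ of letters, and there are $N=|\mathcal A|^{2L+2}$ words. For $F\in\{1,g\}$ define

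$$\chi_w(x):=\prod_{t=-L}^{L+1}\chi_{w_t}(\varphi_{t\tau}x),\qquad m_F(w):=\int F\chi_w\,d\mu .$$

We extend $g$ and each $\chi_a$ to $\mathbb R^d$ by projecting onto $Q$. By Gronwall's inequality, $F\chi_w$ has Lipschitz constant at most $e^{CL}$. We say that $x\in\Lambda$ *follows* a sequence of letters $(w_t)$ if $\chi_{w_t}(\varphi_{t\tau}x)>0$ for all its indices $t$.

For each $x\in\Lambda$ choose a letter $a(x)$ that maximizes $\chi_a(x)$, and let $w(x)$ be the word with letters $a(\varphi_{t\tau}x)$. Then $\chi_{w(x)}(x)\ge1/N$. The Lipschitz bound and (2.1) therefore give a constant $A$ such that

$$m_1(w(x))\ge2\eta\quad\text{for all }x\in\Lambda,\qquad\text{where }\eta:=e^{-AL}. \tag{3.1}$$

We also set $\delta:=\varepsilon\eta/N$.

**Estimating the moments.** Let $R=\lceil C_0L\log^2L\rceil$. Let $P_{w,F}$ be the Chebyshev expansion of $F(z_0)\prod_t\chi_{w_t}(z_t)$, a function on $Q^{2L+2}$, truncated at total degree $R$. Define the Appell polynomials $A_j$ of the noise by

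$$\frac{e^{ty}}{\mathbb Ee^{t\xi}}=\sum_{j\ge0}A_j(y)\frac{t^j}{j!},$$

so that $\mathbb EA_j(x+\xi)=x^j$. Replace each power $y^j$ of each scalar variable in $P_{w,F}$ by $A_j(y)$, and call the result $\tilde P_{w,F}$. Our estimate $\hat m_F(w)$ is the average of $\tilde P_{w,F}(Y_{i-L},\dots,Y_{i+L+1})$ over the interior samples $i$.

**The graph.** Define

$$\mathcal W:=\{w:\hat m_1(w)>\delta\},\qquad\mathcal E:=\{w:\hat m_1(w)\ge\eta\}\subset\mathcal W .$$

We view $e\in\mathcal E$ as a directed edge from the vertex $e^-=(e_t)_{|t|\le L}$ to the vertex $e^+=(e_{t+1})_{|t|\le L}$. If $y$ follows $e$, then $y$ follows $e^-$ and $\varphi_\tau y$ follows $e^+$. Each vertex $v$ defines a step function on letters,

$$S_v(a):=\begin{cases}1&\text{if }(a-v_0)\cdot(v_1-v_0)\ge0,\\0&\text{otherwise,}\end{cases}$$

which indicates whether $a$ lies downstream of $v_0$.

**Pooling.** For $e\in\mathcal E$, let

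$$\mathcal A_e:=\{a\in\mathcal A:|a-e_0|\le\tau^{3/4}\},\qquad\mathcal W_e:=\{w\in\mathcal W:w_0\in\mathcal A_e\}.$$

Call $w,w'\in\mathcal W_e$ *neighbours* if $\max_t|w_t-w_t'|\le\sqrt\tau$. Let $d_e(w)$ be the least number of steps between neighbours in $\mathcal W_e$ needed to go from $e$ to $w$. Set $\omega_e(w)=e^{-\varepsilon d_e(w)}$, with $\omega_e(w)=0$ if $w$ cannot be reached. For a function $b(a,a')$ of two letters, write

$$\langle b\rangle_{e,F}:=\sum_{w\in\mathcal W_e}\omega_e(w)\,b(w_0,w_1)\,\hat m_F(w).$$

The two weights of the edge $e$ are

$$I_F(e):=\tau\,\frac{\langle S_{e^-}(a)-S_{e^+}(a)\rangle_{e,F}}{\langle S_{e^-}(a')-S_{e^-}(a)\rangle_{e,1}},\qquad F\in\{1,g\}. \tag{3.2}$$

The numerator measures the amount of $F$ between two cross-sections of a thin tube of trajectories. The denominator measures the mass that crosses the first section in one timestep.

**Remark 3.1.** A word locates a state to exponential accuracy across the flow, but our only bound along the flow is $O(\tau^2)$. Assigning the duration $\tau$ to every edge could therefore cause an error that does not vanish as $n\to\infty$. Pooling only the neighbours of $e$ is not enough either, because membership in that set depends on the position along the flow. The weights $\omega_e$ vary by a factor $1+O(\varepsilon)$ along the flow while decaying rapidly across it.

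### 3.2 Convergence results

#### 3.2.1 Removing the noise

**Lemma 3.1.** *One can choose $C_0$ and $c_0$ so that, for large $n$, with probability at least $1-n^{-1/2}$,*

$$|\hat m_F(w)-m_F(w)|\le\delta\qquad\text{for all words }w\text{ and }F\in\{1,g\}. \tag{3.3}$$

*Proof.* By submultiplicativity, $F(z_0)\prod_t\chi_{w_t}(z_t)$ has $\|\cdot\|_*$-norm at most $e^{CL}$. Truncation changes it uniformly by at most $e^{CL-\lambda(R)}$. We have $\delta\ge e^{-CL}$, and $\lambda(R)\ge C_0L/2$ for large $L$. We fix $C_0$ so that the truncation error is at most $\delta/3$.

The polynomial $\tilde P_{w,F}$ evaluated at a noisy window has mean equal to $P_{w,F}$ evaluated at the true window. By (2.2),

$$|\mathbb E\hat m_F(w)-m_F(w)|\le\delta/3+e^{CL}Hn^{-1/H}\le2\delta/3$$

for large $n$, because $e^{CL}=n^{o(1)}$.

It remains to bound the variance. The function $1/\mathbb Ee^{t\xi}$ is analytic near $0$, so its Taylor coefficients satisfy $|\gamma_i|\le C^i$. Moreover, $\|(x+\xi)^j\|_{L^2}\le(Cj)^j$ for $|x|\le1$ and $j\ge1$. Since

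$$A_j(y)=\sum_{i=0}^j\gamma_i\frac{j!}{(j-i)!}\,y^{j-i},$$

we obtain $\|A_j(x+\xi)\|_{L^2}\le(CR)^j$ for $0\le j\le R$. The absolute values of the monomial coefficients of $T_j$ sum to at most $3^j$. By independence of the noise coordinates, each term in the average defining $\hat m_F(w)$ has $L^2$ norm at most $e^{CL}(CR)^R$. Terms with disjoint windows are independent, so

$$\operatorname{Var}\hat m_F(w)\le\frac{CL}{n}\,e^{CL}(CR)^{2R}\le\frac1n\exp(CL\log^3L).$$

The last constant $C$ does not depend on $c_0$, so a small $c_0$ makes the variance at most $n^{-3/4}$. By Chebyshev's inequality, (3.3) fails with probability at most $18N\delta^{-2}n^{-3/4}\le n^{-1/2}$. ∎

From now on we assume (3.3), and the analysis is deterministic. Three consequences will be used:

- every word in $\mathcal W$ has $m_1(w)>0$, so it is followed by some point of $\Lambda$;
- the words outside $\mathcal W$ have total mass $\sum m_1(w)\le2\varepsilon\eta$;
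- every $e\in\mathcal E$ has $m_1(e)\ge\eta/2$.

#### 3.2.2 Averaging over a flow box

For $y\in\Lambda$, let $\Sigma$ be the open disc of radius $r$ centred at $y$ and orthogonal to $f(y)$. The derivative of the map $(z,u)\mapsto\varphi_uz$ on $\Sigma\times(-r,r)$ differs by $O(r)$ from its value at $(y,0)$. By Assumption 2.1a), we can fix $r\le1/2$ so that this map is a bi-Lipschitz embedding whose image contains a ball about $y$. The number $r$, the Lipschitz constants and the radius of the ball depend only on $M$.

We call the image the *flow box* of $y$ and write $\pi(\varphi_uz)=z$. Since $\mu$ is invariant, its restriction to the box has the form $\mu_\perp(dz)\,du$, where $\mu_\perp$ is carried by $\Sigma\cap\Lambda$ and has mass at most $1/(2r)$.

The next lemma shows that pooling extracts an integral along the single trajectory through $y$, up to an unknown factor.

**Lemma 3.2.** *Suppose (3.3) holds and $n$ is large. If $y$ follows $e\in\mathcal E$, there is $Z>0$ such that, for all $|b|\le1$ and $F\in\{1,g\}$,*

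$$\langle b\rangle_{e,F}=Z\left(\int_{-r}^rB(\varphi_uy)\,du+O(\varepsilon)\right),$$

*where*

$$B(x):=F(x)\sum_{a\in\mathcal A_e}\sum_{a'\in\mathcal A}b(a,a')\,\chi_a(x)\,\chi_{a'}(\varphi_\tau x).$$

*Proof.* Every $x\in\Lambda$ with $\chi_a(x)>0$ for some $a\in\mathcal A_e$ lies within $2\tau^{3/4}$ of $y$, hence well inside the flow box. Let $x,x'$ follow words $w,w'\in\mathcal W_e$. We claim that:

(i) if $\pi x=\pi x'$, then $w$ and $w'$ are neighbours;

(ii) if $w$ and $w'$ are neighbours, which includes the case $w=w'$, then $|\pi x-\pi x'|\le C\varepsilon^3$.

In case (i), $x'=\varphi_\theta x$ with $|\theta|\le C_M\tau^{3/4}$, where $C_M$ depends only on $M$. The two trajectories then stay within $M|\theta|$ of each other for all time. Hence $|w_t-w_t'|\le MC_M\tau^{3/4}+2\tau^2\le\sqrt\tau$.

In case (ii), the trajectories are within $2\sqrt\tau$ at the times $t\tau$ with $|t|\le L$. By Gronwall's inequality they are within $1/M$ on $[-L\tau,L\tau]$. Expansivity gives $|\theta|\le2M\sqrt\tau$ with

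$$|\varphi_\theta x-x'|\le Me^{-L\tau/M}\le M\varepsilon^3,$$

where we used $\tau\le1/(3M)$. Since $\pi\varphi_\theta x=\pi x$ and $\pi$ is Lipschitz, (ii) follows.

For $z\in\Sigma$, let $\omega^*(z)$ be the largest value of $\omega_e(w)$ among the words $w\in\mathcal W_e$ followed by some $x$ with $\pi x=z$. Set $\omega^*(z)=0$ if there is no such word, and define $Z=\int\omega^*\,d\mu_\perp$. Since $\omega^*(\pi x)=1$ whenever $x$ follows $e$, and $2r\le1$, we have

$$Z\ge m_1(e)\ge\eta/2. \tag{3.4}$$

By (i), whenever $x$ follows $w\in\mathcal W_e$,

$$e^{-\varepsilon}\omega^*(\pi x)\le\omega_e(w)\le\omega^*(\pi x). \tag{3.5}$$

Every word in a shortest chain from $e$ to $w$ is followed by some point, so (ii) gives $|\pi x-y|\le C\varepsilon^3(d_e(w)+1)$. Consequently,

$$\omega^*(z)\le e^{-c/\varepsilon}\qquad\text{if }|z-y|\ge\varepsilon. \tag{3.6}$$

We now make three replacements in the sum defining $\langle b\rangle_{e,F}$. Replacing $\hat m_F(w)$ by $\int F\chi_w\,d\mu$ costs at most $N\delta=\varepsilon\eta$. Replacing $\omega_e(w)$ by $\omega^*(\pi x)$ inside these integrals costs $O(\varepsilon Z)$, by (3.5) and $\sum_w\chi_w=1$. Adding the words outside $\mathcal W$ with $w_0\in\mathcal A_e$ costs $O(\varepsilon\eta)$. We can then sum over all letters other than $w_0$ and $w_1$. In view of (3.4), this gives

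$$\langle b\rangle_{e,F}=\int_\Sigma\omega^*(z)\int_{-r}^rB(\varphi_uz)\,du\;\mu_\perp(dz)+O(\varepsilon Z).$$

The inner integral is bounded and Lipschitz in $z$, uniformly in $n$. On $|z-y|<\varepsilon$ it differs by $O(\varepsilon)$ from its value at $y$. By (3.6), the rest of $\Sigma$ has $\omega^*\mu_\perp$-measure $O(e^{-c/\varepsilon})$. This is doubly exponentially small in $L$, so it is $O(\varepsilon Z)$ by (3.4). ∎

#### 3.2.3 The edge weights

Suppose $x$ follows a vertex $v$ and $\chi_a(\varphi_ux)>0$, where $|u|\le1$. Then

$$v_1-v_0=\tau f(x)+O(\tau^2),\qquad a-v_0=uf(x)+O(u^2+\tau^2),$$

with constants depending only on $M$. The inner product of these vectors is $\tau\big(u|f(x)|^2+O(u^2+\tau|u|+\tau^2)\big)$. Provided $r$ and $\tau_0$ were chosen small enough in terms of $M$, it follows that

$$S_v(a)=\mathbf 1_{u>0}\qquad\text{whenever }\chi_a(\varphi_ux)>0\text{ and }\tau/8\le|u|\le2r. \tag{3.7}$$

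Thus $\bar S_v:=\sum_aS_v(a)\chi_a$ is a smoothed step along the trajectory of $x$. We record its deviation from a sharp step by

$$\Phi_v^F(x):=\int_{-\tau/2}^{\tau/2}\big[\bar S_v(\varphi_ux)-\mathbf 1_{u>0}\big]F(\varphi_ux)\,du .$$

These functions are defined on all of $\Lambda$, and they are bounded and Lipschitz uniformly in $v$ and $n$. If $x$ follows $v$, then (3.7) gives $|\Phi_v^1(x)|\le\tau/8$, and a change of variables gives

$$\Phi_v^F(\varphi_\theta x)=\Phi_v^F(x)+\int_0^\theta F(\varphi_ux)\,du\qquad\text{for }|\theta|\le\tau/4. \tag{3.8}$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold with $\tau\le\tau_0(M)$. Suppose (3.3) holds and $n$ is large. For every $e\in\mathcal E$, every $y$ that follows $e$, and $F\in\{1,g\}$,*

$$I_F(e)=\int_0^\tau F(\varphi_uy)\,du+\Phi_{e^-}^F(y)-\Phi_{e^+}^F(\varphi_\tau y)+O(\varepsilon). \tag{3.9}$$

*In particular, $I_1(e)\ge\tau/2$ and $|I_g(e)|\le C$.*

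*Proof.* We apply Lemma 3.2 to the numerator and the denominator of (3.2). In both cases, (3.7) shows that $b(a,a')\chi_a(\varphi_uy)\chi_{a'}(\varphi_{u+\tau}y)$ vanishes for $9\tau/8\le|u|\le r$. For smaller $|u|$, every letter with $\chi_a(\varphi_uy)>0$ belongs to $\mathcal A_e$. The restriction $a\in\mathcal A_e$ can therefore be dropped from $B(\varphi_uy)$.

For the denominator, the integral in Lemma 3.2 is

$$\int_{-r}^r\big[\bar S_{e^-}(\varphi_{u+\tau}y)-\bar S_{e^-}(\varphi_uy)\big]du=\left(\int_r^{r+\tau}-\int_{-r}^{-r+\tau}\right)\bar S_{e^-}(\varphi_uy)\,du=\tau .$$

For the numerator, it is the integral of $(\bar S_{e^-}-\bar S_{e^+})F$ along the same segment. Comparing the two smoothed steps with $\mathbf 1_{u>0}$ and $\mathbf 1_{u>\tau}$ shows that this equals the sum of the first three terms on the right of (3.9). The factor $Z$ cancels in the quotient. The last assertion follows from (3.9) and $|\Phi^1_v|\le\tau/8$. ∎

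## 4 Approximating auxiliary functions from data

We now let $V$ be a function on the vertices of the graph. On each edge, we replace $g$ in (1.1) by $I_g/I_1$ and $\mathcal LV$ by a difference quotient over the time $I_1$. This gives the linear program

$$\hat U:=\min_{U,V}\big\{U:\ U\,I_1(e)-I_g(e)-V(e^+)+V(e^-)\ge0\quad\forall e\in\mathcal E\big\}. \tag{4.1}$$

We set $\hat U=0$ if the weights are undefined or the minimum does not exist.

The analysis of (4.1) rests on a correspondence between trajectories and *paths*, meaning sequences $(e_j)_{j\in\mathbb Z}$ in $\mathcal E$ with $e_j^+=e_{j+1}^-$. We say that a path *matches* $x\in\Lambda$ at the times $t_m$ if

$$\sum_{j=0}^{m-1}I_F(e_j)=\int_0^{t_m}F(\varphi_ux)\,du+O(1+m\varepsilon)\qquad\text{for all }m\ge1,\ F\in\{1,g\}.$$

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1:*

a) *every $x\in\Lambda$ is matched by some path at the times $t_m=m\tau$;*

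b) *every path matches some $x\in\Lambda$ at times $t_m\in[m\tau/2,2m\tau]$.*

*Proof.* For a), the words $e_j=w(\varphi_{j\tau}x)$ belong to $\mathcal E$ by (3.1) and (3.3), and they form a path. Sum (3.9) with $y=\varphi_{j\tau}x$. The terms involving $\Phi$ telescope.

For b), choose a point $y_j$ that follows $e_j$. Both $\varphi_\tau y_j$ and $y_{j+1}$ follow the vertex $e_j^+=e_{j+1}^-$, so their trajectories are within $2\tau^2$ at the times $t\tau$ with $|t|\le L$. As in Lemma 3.2, expansivity gives a time $u_j$ with

$$|u_j-\tau|\le2M\tau^2\le\tau/4,\qquad|\varphi_{u_j}y_j-y_{j+1}|\le\varepsilon .$$

Using (3.8) and the Lipschitz continuity of $\Phi$, we rewrite (3.9) as

$$I_F(e_j)=\int_0^{u_j}F(\varphi_uy_j)\,du+\Phi^F_{e_j^-}(y_j)-\Phi^F_{e_{j+1}^-}(y_{j+1})+O(\varepsilon).$$

Let $z_j,u_j'$ be given by Assumption 2.1c). Replacing $(y_j,u_j)$ by $(z_j,u_j')$ changes each integral by $O(\varepsilon)$. Summing over $j$ proves the claim with $x=z_0$ and $t_m=u_0'+\dots+u_{m-1}'$. ∎

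We can now prove our main result.

**Theorem 4.2.** *For every $M$ there is $\tau_0>0$ with the following property. Fix $d$, $H$, a timestep $\tau\le\tau_0$, an analytic observable $g$, and a noise law with an exponential moment. Then there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all systems and states satisfying Assumptions 2.1 and 2.2,*

$$\mathbb P\left(|\hat U-\overline g^*|\le\exp\left(-\frac{c\log n}{(\log\log n)^3}\right)\right)\ge1-n^{-1/2}.$$

*Proof.* By Lemma 3.1 we may assume (3.3). For fixed $U$, the constraints in (4.1) are difference constraints on $V$. They are feasible exactly when no cycle has a positive sum of $I_g-UI_1$. The graph has a cycle by Theorem 4.1a), and $I_1\ge\tau/2$. Hence

$$\hat U=\max_{\text{cycles }\mathcal C}\ \frac{\sum_{e\in\mathcal C}I_g(e)}{\sum_{e\in\mathcal C}I_1(e)}, \tag{4.2}$$

and in particular $|\hat U|\le C$.

Given $x\in\Lambda$, sum the constraints for an optimal pair $(\hat U,V)$ along the path from Theorem 4.1a). We obtain

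$$\int_0^{m\tau}\big(g(\varphi_ux)-\hat U\big)du\le2\max|V|+O(1+m\varepsilon).$$

Letting $m\to\infty$ gives $\overline g^*\le\hat U+C\varepsilon$.

Conversely, repeat an optimal cycle periodically. The partial sums of $I_g-\hat UI_1$ along this path are bounded. The point $x$ from Theorem 4.1b) therefore satisfies

$$\limsup_{m\to\infty}\frac1{t_m}\int_0^{t_m}g(\varphi_ux)\,du\ge\hat U-C\varepsilon .$$

Thus $|\hat U-\overline g^*|\le Ce^{-\tau^2L}$, and the result follows from the definition of $L$. ∎

In particular, $\hat U+C\varepsilon$ is with high probability a valid upper bound for every trajectory in $\Lambda$, including unstable periodic orbits that are absent from the data.

**Remark 4.1.** There are $N=n^{o(1)}$ words and at most $2^{R+d(2L+2)}=n^{o(1)}$ monomials of degree at most $R$. Problem (4.2) can be solved in a number of operations polynomial in the size of the graph [21]. Given the Chebyshev coefficients of $\chi_a$ and $g\chi_a$ and the moments of the noise, computing $\hat U$ therefore takes $n^{1+o(1)}$ arithmetic operations.

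## 5 Comparison to model discovery

We now take $\xi\sim\mathcal N(0,\sigma^2)$, with any fixed $\sigma>0$, and show that data covered by Theorem 4.2 do not determine $f$ accurately. We use Le Cam's two-point argument [28]. Suppose two vector fields differ by $2\Delta$ at a point of $\Lambda$, while the two data distributions are at total variation distance $o(1)$. Then every estimator has error at least $\Delta$, with probability at least $1/2-o(1)$, under one of the two distributions. In both of our constructions the two fields have the same orbits and differ only in speed.

Call a family of bounded functions *uniformly Gevrey* if their derivatives of each order $l\ge1$ are bounded by $D^l(l!)^2$, for one constant $D\ge1$. This property holds for uniformly analytic families and for suitable bump functions, and it is preserved by products and compositions.

**Lemma 5.1.** *Let $\varrho$ be the density of $\mathcal N(0,\sigma^2I_K)$, and let the coordinates of a curve $\Gamma(v)\in\mathbb R^K$ be uniformly Gevrey with constant $D$. Then, with $C$ depending only on $D$ and $\sigma$,*

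$$\big\|\partial_v^j\,\varrho(\cdot-\Gamma(v))\big\|_{L^1}\le\big(Cj^4\sqrt K\big)^j\qquad\text{for all }j\ge1 .$$

*Proof.* Write $\varrho$ as a convolution of $p$ Gaussians of variance $\sigma^2/p$ and differentiate each factor once. This gives

$$\|\partial_{z_1}\cdots\partial_{z_p}\varrho\|_{L^1}\le(\sqrt p/\sigma)^p\,|z_1|\cdots|z_p|$$

for any vectors $z_1,\dots,z_p$. Faà di Bruno's formula expresses the $j$th derivative as a sum of at most $j^j$ such terms, with $z_i=-\Gamma^{(l_i)}$ and $l_1+\dots+l_p=j$. The bound $|\Gamma^{(l)}|\le\sqrt K(Dj^2)^l$ completes the proof. ∎

### 5.1 Many short records

**Theorem 5.1.** *Let $(f,\Lambda)$ satisfy Assumption 2.1 with $f$ analytic near $\Lambda$, and let $\mu$ be an invariant probability measure satisfying (2.1). Let $n$ be large and let $m\in[5\log n,\sqrt n]$ divide $n$. There are systems $(f_\pm,\Lambda)$ with invariant measures $\mu_\pm$ such that:*

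a) *they satisfy Assumption 2.1 and (2.1) with constants $2M$ and $2H$, and $\|f_\pm-f\|_{C^s}\to0$ as $n\to\infty$;*

b) *if the data consist of $n/m$ records of length $m$ started independently from $\mu_\pm$ and observed in Gaussian noise, then every estimator $\hat f$ satisfies, for one of the two signs,*

$$\mathbb P_\pm\left(\sup_\Lambda|\hat f-f_\pm|\ge c\big(\sqrt m\,\log^4n\big)^{-(s+1)}\right)\ge\frac13,$$

*where $c>0$ does not depend on $n$, $m$ or $\hat f$.*

*Proof.* Take a small flow box about a point $y\in\Lambda$, with time coordinate $\theta$. Let $\psi$ be a Gevrey bump supported in the box and equal to $1$ near $y$. For small $h>0$ and $\alpha\in\mathbb R$, define

$$G_\alpha(x):=\varphi_{u_\alpha(x)}x,\qquad u_\alpha:=h^{s+2}\psi\cos(\theta/h+\alpha).$$

This map is $O(h)$-close to the identity in $C^{s+1}$ and preserves every orbit. Let $f_\alpha$ and $\mu_\alpha$ be the push-forwards of $f$ and $\mu$ by $G_\alpha$. The signs $+$ and $-$ will correspond to $\alpha=0$ and $\alpha=\pi$. Since $G_\alpha$ conjugates the flows, a) holds as $h\to0$.

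We have $f_\alpha\circ G_\alpha=(1+\mathcal Lu_\alpha)\,f\circ G_\alpha$. Choose a point on the orbit of $y$ near which $\psi=1$ and at which $\cos(\theta/h)=0$. Both $G_0$ and $G_\pi$ fix this point, and $|f_+-f_-|\ge2h^{s+1}/M$ there.

Let $p_\alpha$ be the density of one noisy record, and write $x_t=\varphi_{t\tau}x$. By invariance of $\mu$, the density $p_{\alpha-v/h}$ is the $\mu$-average over $x$ of Gaussians whose means have components

$$G_{\alpha-v/h}(\varphi_vx_t)=\varphi_{v+h^{s+2}\psi(\varphi_vx_t)\cos(\theta(x_t)/h+\alpha)}\,x_t,\qquad t=1,\dots,m .$$

This identity holds for small $|v|$, with the oscillatory term read as zero if $x_t$ is outside the box. The argument of the cosine does not depend on $v$, so these means are uniformly Gevrey in $v$. Lemma 5.1 gives

$$\|\partial_\alpha^jp_\alpha\|_{L^1}\le(Chj^4\sqrt m)^j .$$

Take $j=\lceil2\log n\rceil$ and $h=(eCj^4\sqrt m)^{-1}$, so that the right-hand side is $e^{-j}$. The $q$th Fourier coefficient of the $2\pi$-periodic function $\alpha\mapsto p_\alpha$ then has $L^1$ norm at most $|q|^{-j}e^{-j}$ for $q\ne0$. Hence $\|p_0-p_\pi\|_{L^1}\le7n^{-2}$. The laws of the full datasets are at total variation distance $O(1/n)$, and b) follows. ∎

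By Example 2.2, these data satisfy Assumption 2.2 with probability $1-o(1)$ after $H$ is enlarged. If $\tau\le\tau_0(2M)$ and $m$ is at most a power of $\log n$, Theorem 4.2 applies to them while the error in $f$ remains at least a negative power of $\log n$.

### 5.2 One long trajectory

One might suspect that the obstruction comes from the shortness of the records. The next result shows that it persists for a single trajectory.

**Theorem 5.2.** *Let $d=3$ and $s\ge2$. There is $M$ such that, for every $\tau\in(0,1]$ and every Gaussian noise level $\sigma>0$, there are $H$ and $c>0$ with the following property. For all large $n$ and every estimator $\hat f$, some system and some single record satisfying Assumptions 2.1 and 2.2 give*

$$\mathbb P\left(\sup_\Lambda|\hat f-f|\ge c(\log n)^{-7(s+1)}\right)\ge\frac13 .$$

*Proof.* Let $k=\lceil C_1\log n\rceil$ with $C_1$ large. The number $h\in[k^{-7},2k^{-7}]$ will be chosen in Step 3.

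*Step 1: two flows.* Take a 1-periodic vector field on a disc whose period map has a Smale horseshoe with three branches. Horseshoes persist under $C^1$ perturbations, so the field can be taken analytic. Embed its suspension as a solid torus inside $Q$ and extend it smoothly with compact support. We obtain a vector field $f_0$ with a locally maximal hyperbolic set $\Lambda$, near which $f_0$ is analytic and the angular coordinate $\theta\in\mathbb R/\mathbb Z$ satisfies $\dot\theta=1$. Trajectories in $\Lambda$ correspond to sequences in $\{0,1,2\}^{\mathbb Z}$, with one symbol for each lap around the torus.

Let $\zeta$ be a Gevrey function equal to $0$ on $(-\infty,0.1]$ and to $1$ on $[0.4,\infty)$. We change the speed so that the angle at time $u$ after the start of a lap with symbol $i$ is $\Theta_i(u)$, where

$$\Theta_0(u)=u,\qquad\Theta_1(u)=u-h\zeta(u),\qquad\Theta_2(u)=u\pm h^{s+2}\zeta'(u)\cos(\pi u/h).$$

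The three branches of $\Lambda\cap\{0\le\theta\le1/2\}$ are disjoint compact sets. If $\psi_i$ are fixed smooth cutoffs separating them, the required fields are

$$f_\pm=\Big(1+\sum_i\psi_i\cdot\big(\Theta_i'\circ\Theta_i^{-1}(\theta)-1\big)\Big)f_0 .$$

The scalar factor is $O(h)$-close to $1$ in $C^s$. By Example 2.1, Assumption 2.1 holds with constants independent of $n$ and with $M$ independent of $\tau$. Evaluating at a suitable zero of the cosine shows that $\sup_\Lambda|f_+-f_-|\ge ch^{s+1}$. Laps with symbol $1$ last $1+h$, and all other laps last $1$.

*Step 2: a random trajectory.* For a finite string $w$, let $[w]$ be the *piece* $0^kw\,0^k$. Given $a\in\{0,1\}^k$ and $b\in\{0,1,2\}^{k^2}$, form the *block*

$$[a_1]\cdots[a_k]\ [b\,\bar b]\ [1-a_1]\cdots[1-a_k],$$

where $\bar b_i=0$ if $b_i=1$ and $\bar b_i=1$ otherwise. Every block contains exactly $k^2+k$ symbols $1$, so it lasts

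$$P=6k^2+4k+h(k^2+k).$$

Choose $b$ uniformly. Independently, choose $a$ uniformly among strings whose sum $|a|$ is even for $f_+$, and odd for $f_-$. Concatenate a bi-infinite sequence of independent blocks, one of which starts at time $0$. Let $X(t)$ be the resulting trajectory, sampled at the times $\tau,\dots,n\tau$.

*Step 3: equidistribution.* The law of $X(t)$ is $P$-periodic, and its average over a period is an invariant measure $\mu_\pm$. As $h$ varies, $\tau/P$ covers an interval longer than $k^{-10}$. Fix $h$ so that $\tau/P=(j+\sqrt2)k^{-10}$ for an integer $j$. For every integer $q\ge1$, the number $q\tau/P$ is then at distance at least $1/(3qk^{10})$ from $\mathbb Z$. By the Erdős–Turán inequality, the sampling times modulo $P$ have discrepancy $O(k^5n^{-1/2})$.

Let $\|F\|_{C^1}\le1$. The function $t\mapsto\mathbb EF(X(t))$ has variation $O(P)$ over a period. By Koksma's inequality [24], the mean of $\int F\,d\mu_n$ is within $O(k^7n^{-1/2})$ of $\int F\,d\mu_\pm$. Its variance is $O(P/n)$, because the blocks are independent and the influence of a symbol on $X(t)$ decays exponentially with its distance. Thus (2.3) holds for $\mu_\pm$ with $\gamma=1/3$.

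Let $\nu_\pm$ be the invariant measure given by independent uniform symbols, and set $\mu=(1-1/n)\mu_\pm+\nu_\pm/n$. Then (2.3) also holds for $\mu$. A ball of radius $r$ centred in $\Lambda$ contains the set swept out, during a time $cr$, by a cylinder of some length $\ell\le C\log(2/r)$. If $\ell\le k$, this set has $\mu_\pm$-measure at least $cr3^{-\ell}$, because $b$ fills a fixed fraction of each block. If $\ell>k$, then $1/n\ge e^{-\ell}$, and the set has $(\nu_\pm/n)$-measure at least $cr(3e)^{-\ell}$. This proves (2.1). By Example 2.2, Assumption 2.2 holds with probability $1-o(1)$, for some $H$ independent of $n$.

*Step 4: reduction to a parity.* Assign samples to pieces using the timing that each block would have if $a=0$. Relative to this timing, a piece is entered with a delay

$$v=h\sum_{i\in J}a_i\in[0,kh].$$

Here $J=\{i<j\}$ for the piece $[a_j]$, $J=\{1,\dots,k\}$ for the middle piece, and $J=\{i\ge j\}$ for the piece $[1-a_j]$.

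In each piece, replace $X$ by the trajectory that has the same entry time and has all symbols outside the piece equal to $0$. Because of the padding, each sample moves by $O(e^{-ck})$. This changes the law of the data by $O(\sqrt n\,e^{-ck})=o(1)$ in total variation. After this replacement the blocks are independent. Given $(a,b)$, the observations in different pieces are independent Gaussian vectors, each depending only on its own symbols and its delay.

Only the middle piece contains the symbol $2$. Consider such a lap, with undelayed starting time $t_0$. Since $v=h|a|$ and $\pm(-1)^{|a|}=1$, its angle at time $t$ is

$$(t-t_0-v)+h^{s+2}\zeta'(t-t_0-v)\cos\big(\pi(t-t_0)/h\big)$$

under *both* hypotheses. We use this formula to define the mean of the middle piece for every real $v\in[0,kh]$. The means of all pieces are then uniformly Gevrey in $v$.

Fix $b$. The two laws of a block are now mixtures of one family of Gaussian densities $p_a$, over even and odd $a$ respectively. Their total variation distance is

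$$2^{-k}\Big\|\sum_{a\in\{0,1\}^k}(-1)^{|a|}p_a\Big\|_{L^1}. \tag{5.1}$$

*Step 5: the parity is hidden.* Let $q_j$ be the joint density of the two pieces $[a_j]$ and $[1-a_j]$. It is a Gaussian in $O(k)$ dimensions. Inserting one symbol $1$ into a string of zeros moves the trajectory by $O(e^{-c|u|}+h)$ at time $u$ from that lap. At zero delays, the means of $q_j$ for $a_j=0$ and $a_j=1$ are therefore at distance $O(1)$. The minimum of these two densities has mass bounded below, even after restriction to a ball of radius $C\sqrt k$ about the first mean. Delays move the means by at most $1/k$, which changes the densities on that ball by a factor $1+o(1)$.

It follows that there are a constant $\beta\in(0,1/2]$ and probability densities $\nu_j$, independent of $a_j$ and of the delays, such that

$$q_j=\beta\nu_j+(1-\beta)r_j,$$

where $r_j$ is a probability density for both values of $a_j$ and all delays in $[0,kh]$. Expanding the product over $j$ gives

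$$p_a=\sum_{E\subset\{1,\dots,k\}}\beta^{|E|}(1-\beta)^{k-|E|}\,\Psi_E(a).$$

Here $\Psi_E$ is the product of the middle density, the $\nu_j$ with $j\in E$, and the $r_j$ with $j\notin E$.

Fix $E$ and the values $a_j$ for $j\notin E$. The density $\Psi_E$ depends on the remaining $a_j$ only through the delays, so it extends smoothly to $(a_j)_{j\in E}\in[0,1]^E$. Differentiate once in each of these variables. Each derivative produces a factor $h$ and falls on one of at most $2k+1$ Gaussian pieces, each of dimension $O(k^2)$. Moreover, every derivative of $r_j$ is $(1-\beta)^{-1}\le2$ times the same derivative of $q_j$. By the Leibniz rule and Lemma 5.1, the mixed derivative has $L^1$ norm at most $(Ck^6h)^{|E|}\le1$.

The alternating sum of $\Psi_E$ over $\{0,1\}^E$ is, up to sign, the integral of this mixed derivative over $[0,1]^E$. Summing over the $2^{k-|E|}$ choices of the other $a_j$, we find that (5.1) is at most

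$$\sum_E\beta^{|E|}(1-\beta)^{k-|E|}2^{-|E|}=(1-\beta/2)^k .$$

This bound is uniform in $b$, and the data meet at most $n$ blocks. For large $C_1$, the two laws of the data are thus at total variation distance $o(1)$. Under one of them, $\hat f$ has error at least $ch^{s+1}$ with probability at least $1/2-o(1)$. By Step 3, some trajectory satisfying Assumption 2.2 gives this error with probability at least $1/3$ over the noise. ∎

Since $M$ does not depend on $\tau$, we may take $\tau\le\tau_0(M)$. Theorems 4.2 and 5.2 then apply to the same class of systems and the same single-trajectory data.

## 6 Conclusion

We have shown that the advantage of bypassing model discovery can be intrinsic, in the sense that it does not depend on how the model would have been fitted. For hyperbolic flows observed in Gaussian noise at a small fixed timestep, a linear program determines extremal time averages from quasi-polynomially many samples. Determining the vector field to the same accuracy requires exponentially many samples in the worst case. Theorem 4.1 gives more than the extremal value, since the weighted graph reproduces the integral of the observable along every trajectory.

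The results have limitations. The noise law must be known and the observable analytic. The constants are poor and the graph is very large, so we make no claim about practical performance. The lower bounds concern classes with finitely many bounded derivatives. Theorem 5.2 also uses specially constructed trajectories, and for physical measures our lower bound is proved only for independent records.

Several questions remain. We do not know whether the factor $(\log\log n)^3$ can be removed to give a polynomial rate. Attractors that contain equilibria, such as the Lorenz attractor, are not covered, because our flow boxes degenerate there. Finally, auxiliary functions are also used to bound pointwise extrema over attractors. Those quantities are not integrals along trajectories, and it would be interesting to learn whether they are as accessible as time averages or as hard as the model itself.
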